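# A SHORT PROOF OF THE EFFICIENCY BOUNDS FOR ROAD PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Xu and Heydecker bounded the efficiency loss of a given toll scheme in a network with separable link costs, treating fixed and elastic demand separately. This paper obtains both bounds from one inequality, proved in two steps from the definition of equilibrium. The constants are unchanged, and the only conditions are those that make the original bounds meaningful: finite parameters and positive denominators. For BPR cost functions and tolls expressed as multiples of the link externalities, one application of the arithmetic-geometric mean inequality replaces the two maximizations that gave the explicit constants. The simplification concerns these results taken together. For the general fixed-demand bound alone, the argument reduces to the known smoothness proof and does not shorten it.

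Keywords: congestion pricing, price of anarchy, elastic demand, traffic equilibria

## 1. INTRODUCTION

Drivers on a congested road delay one another, and tolls are a way of making them take this delay into account. The theory goes back to Pigou (1920) and, for networks, to Beckmann et al. (1956). If every link is charged its congestion externality, the User Equilibrium (UE) of Wardrop (1952) is a System Optimum (SO). Actual schemes charge too little on some links and too much on others. How much efficiency can be lost in this way?

Yang, Xu and Heydecker (2010), hereafter YXH, answered this question using two parameters, one for the undercharged links and one for the overcharged links. Their main result has a fixed-demand form (their Theorem 2) and an elastic-demand form (their Theorem 4). It becomes explicit for Bureau of Public Roads (BPR) cost functions. It extends the untolled price of anarchy bounds of Roughgarden and Tardos (2002) and Roughgarden (2003). The proof follows Correa et al. (2008) for fixed demand and Chau and Sim (2003) for elastic demand.

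Summing a two-parameter inequality over the links is now called a smoothness argument (Roughgarden, 2015). The shortest version for tolled networks that I know is that of Bonifaci et al. (2011), as presented by Meir and Parkes (2018, Theorem 4.4). It concerns fixed demand. Uniformly scaled marginal-cost tolls also appear as a model of altruism in Chen and Kempe (2008). Meir and Parkes (2018) give smoothness parameters for such tolls, separately for undercharging and overcharging.

The proof below combines smoothness with the accounting used in the first welfare theorem (Arrow, 1951; see Milgrom and Watt, 2025, for a quantitative version). When link prices are held at their equilibrium values, users cannot do better, so any gain in welfare must appear as revenue. This observation covers both demand models at once. None of these ingredients is new, and for fixed demand the summation is the usual one. The saving is that the two demand models share one argument, and the two directions of toll error share one BPR calculation. No variational inequality is quoted and no maximization problem is solved.

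Section 2 proves the bounds and their BPR form. Section 3 discusses other choices of the parameters, and Section 4 applies the proof to an observed pricing scheme. Section 5 concludes with a comparison of the two proofs.

## 2. EFFICIENCY LOSS OF PRICING WITH FIXED OR ELASTIC DEMAND

### 2.1 Equilibria and Inefficiency Measures

Consider a finite network with link set $A$ and Origin-Destination (OD) pairs $W$. Nonnegative path flows generate link flows $x=(x_a)$ and OD demands $e=(e_w)$. With elastic demand, every such pair $(x,e)$ is feasible. With fixed demand, $e$ must equal a given vector $d$.

Link $a$ has travel time $t_a(x_a)\ge 0$ and toll $u_a\ge 0$, both in time units. Write $c_a(z)=z\,t_a(z)$. With elastic demand, $B_w$ is the inverse demand function of OD pair $w$, non-increasing and integrable on bounded intervals. With fixed demand, put $B_w=0$. Total travel time, user benefit and social welfare are

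$$T(x)=\sum_{a\in A}c_a(x_a),\qquad U(e)=\sum_{w\in W}\int_0^{e_w}B_w(s)\,ds,\qquad S(x,e)=U(e)-T(x). \tag{1}$$

In both models, an SO is a feasible pair that maximizes $S$.

Throughout, $(v,d)$ is a UE for the tolls $u$. Let $\pi_a=t_a(v_a)+u_a$ be the price of link $a$, and let $\mu_w$ be the price of a cheapest path for $w$. Equilibrium means that all trips use cheapest paths and, when demand is elastic, that

$$B_w(s)\ge\mu_w\ \text{ for } 0<s<d_w,\qquad B_w(s)\le\mu_w\ \text{ for } s>d_w. \tag{2}$$

Since $B_w$ is non-increasing, (2) follows from the usual condition $B_w(d_w)\le\mu_w$, with equality if $d_w>0$.

Superscripts $ue$ and $so$ denote values at the UE and at an SO. The inefficiency measures are $T^{ue}/T^{so}$ for fixed demand and $S^{so}/S^{ue}$ for elastic demand. The latter presupposes $S^{ue}>0$, and its bound involves

$$\omega_1=\frac{U^{ue}}{S^{ue}},\qquad \omega_2=\frac{U^{so}}{S^{ue}}. \tag{3}$$

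### 2.2 Bound for Efficiency Loss

If link $a$ carried flow $z$ at the unchanged price $\pi_a$, its toll revenue would be $\pi_az-c_a(z)$. The increase over the equilibrium revenue is

$$\begin{aligned}g_a(z)&=\big[\pi_az-c_a(z)\big]-\big[\pi_av_a-c_a(v_a)\big]\\&=\big(t_a(v_a)-t_a(z)\big)z+(z-v_a)u_a .\end{aligned} \tag{4}$$

YXH take each $t_a$ to be strictly increasing, convex and differentiable. They divide the links into a set $A_1$ with $u_a\le v_at_a'(v_a)$ and a set $A_2$ with $u_a\ge v_at_a'(v_a)$, assigning ties to either set. With denominators cleared, their parameter $\gamma_a$ is the least nonnegative number such that, for all $z\ge0$,

$$g_a(z)\le\gamma_a\,c_a(v_a)\ \text{ if } a\in A_1,\qquad g_a(z)\le\gamma_a\,c_a(z)\ \text{ if } a\in A_2 . \tag{5}$$

It is infinite if no such number exists. Their parameters $\gamma_1$ and $\gamma_2$ are the maxima of $\gamma_a$ over $A_1$ and $A_2$, an empty maximum being zero. When these are finite, (5) and $c_a\ge0$ give

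$$g_a(z)\le\gamma_1c_a(v_a)+\gamma_2c_a(z)\qquad\text{for all } a\in A,\ z\ge0. \tag{6}$$

Maximizing also over a class that contains the cost functions, as YXH do, can only increase the parameters and so preserves (6). Condition (6) is the smoothness condition at the equilibrium flow. It is the only property of the parameters used in the proof.

**Theorem 1** *Let $\gamma_1,\gamma_2\ge0$ be finite numbers satisfying (6), for instance the parameters of YXH when they are finite. Then, in either demand model,*

$$S^{so}-S^{ue}\le\gamma_1T^{ue}+\gamma_2T^{so}. \tag{7}$$

*In particular, with fixed demand and $\gamma_1<1$,*

$$T^{ue}\le\frac{1+\gamma_2}{1-\gamma_1}\,T^{so}, \tag{8}$$

*and with elastic demand and $S^{ue}>0$,*

$$\frac{S^{so}}{S^{ue}}\le\frac{1-\gamma_1+\gamma_1\omega_1+\gamma_2\omega_2}{1+\gamma_2}. \tag{9}$$

**Proof:** Let $(x,e)$ be an SO. At the prices $\pi$, users are no better off there than at the UE:

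$$\begin{aligned}U(e)-\sum_a\pi_ax_a&\le\sum_w\int_0^{e_w}\big(B_w(s)-\mu_w\big)\,ds\\&\le\sum_w\int_0^{d_w}\big(B_w(s)-\mu_w\big)\,ds=U(d)-\sum_a\pi_av_a .\end{aligned} \tag{10}$$

The first and last steps hold because every trip of OD pair $w$ costs at least $\mu_w$, and every equilibrium trip costs exactly $\mu_w$. The middle step follows from (2), or from $e=d$ if demand is fixed.

Welfare is the users' surplus in (10) plus the revenue $\sum_a[\pi_ax_a-c_a(x_a)]$. By (4) and (6), therefore,

$$S^{so}-S^{ue}\le\sum_a g_a(x_a)\le\gamma_1T^{ue}+\gamma_2T^{so}, \tag{11}$$

which is (7). Substituting $S=-T$ gives (8). Substituting $T=U-S$ gives $(1+\gamma_2)S^{so}\le(1-\gamma_1)S^{ue}+\gamma_1U^{ue}+\gamma_2U^{so}$, which is (9). ■

**Remark 1** Inequalities (8) and (9) are Theorems 2 and 4 of YXH. Setting $\gamma_2=0$ or $\gamma_1=0$ gives their Theorems 1 and 3. Their Remark 3 observes that the elastic-demand ratio does not specialize to fixed demand. The obstacle is only the division by $S^{ue}$, which is then negative. Before that division the two results are the same inequality (7).

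In the text of YXH that I used, their eqn. (62) has an extra factor $\omega_1$ in its first numerator. This must be a misprint, since it would give the bound $1$ at $u=0$, contrary to their Example 2. Form (9) is the one that follows from their eqn. (64) and that they use in their Section 3.3.

**Remark 2** The proof does not use monotonicity, convexity or differentiability of $t_a$. Under those assumptions of YXH, the size of the parameters follows from one tangent inequality. Take a link with $v_a>0$, drop the subscript, and write $u=\kappa\,vt'(v)$. This is possible because $t'(v)>0$. Convexity gives

$$\big(t(z)-t(v)\big)z\ \ge\ t'(v)(z-v)z\ \ge\ t'(v)(z-v)v,$$

and hence

$$g(z)\le(1-\kappa)h(z),\qquad\text{where } h(z)=\big(t(v)-t(z)\big)z. \tag{12}$$

The function $h$ is nonpositive for $z\ge v$, and is continuous and less than $c(v)$ on $[0,v]$. Thus $-c(z)\le h(z)\le\max h<c(v)$. It follows that $\gamma_a\le|1-\kappa|$ on both $A_1$ and $A_2$, and that $\gamma_a<1$ on $A_1$. For a uniform $0<\kappa\le1$, (8) then gives the bound $1/\kappa$ of Chen and Kempe (2008).

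For a link with $v_a=0$, (5) gives $\gamma_a=0$ if $u_a=0$, and $\gamma_a=u_a/t_a(0)$ otherwise (let $z\to0$). So the parameters of any given network have $\gamma_1<1$. Moreover, $\gamma_2$ is finite unless some unused, tolled link has zero free-flow time, in which case the original bounds are also vacuous.

### 2.3 Bound with BPR Cost Functions

Let $p\ge1$ and suppose, as in YXH, that

$$t_a(z)=t_a^0+\alpha_az^p,\qquad u_a=\kappa_av_at_a'(v_a)=\kappa_a\,p\,\alpha_av_a^p, \tag{13}$$

with $t_a^0,\alpha_a,\kappa_a\ge0$. This form of toll excludes only a positive charge on a link with zero externality. One condition now covers both undercharged and overcharged links.

**Theorem 2** *Under (13), numbers $\gamma_1,\gamma_2\ge0$ satisfy (6) whenever*

$$(1+\gamma_2)\Big(\kappa_a+\frac{\gamma_1}{p}\Big)^{p}\ \ge\ \Big(\frac{1+\kappa_ap}{1+p}\Big)^{p+1}\qquad\text{for all } a\in A. \tag{14}$$

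*In particular, Theorem 1 applies with $\gamma_1=\max_{\kappa_a\le1}G_1(\kappa_a)<1$ and $\gamma_2=\max_{\kappa_a\ge1}G_2(\kappa_a)$, where*

$$G_1(\kappa)=p\Big(\frac{1+\kappa p}{1+p}\Big)^{1+1/p}-\kappa p,\qquad G_2(\kappa)=\frac1{\kappa^{p}}\Big(\frac{1+\kappa p}{1+p}\Big)^{p+1}-1. \tag{15}$$

**Proof:** Fix a link and drop the subscript. The arithmetic-geometric mean inequality states that $X+pY\ge(p+1)(XY^p)^{1/(p+1)}$ for $X,Y\ge0$. Together with (14), it gives

$$(1+\gamma_2)z^{p+1}+p\Big(\kappa+\frac{\gamma_1}{p}\Big)v^{p+1}\ \ge\ (1+\kappa p)\,v^pz. \tag{16}$$

Therefore, by (4) and (13),

$$g(z)=\alpha\big[(1+\kappa p)v^pz-z^{p+1}-\kappa p\,v^{p+1}\big]\le\gamma_1\alpha v^{p+1}+\gamma_2\alpha z^{p+1}. \tag{17}$$

Since $t^0\ge0$, this implies (6).

The pairs $(G_1(\kappa),0)$ and, for $\kappa>0$, $(0,G_2(\kappa))$ satisfy (14) for this link with equality. They are nonnegative because $r=(1+\kappa p)/(1+p)$ satisfies $r^{p+1}\ge\kappa^p$, by the mean inequality with $X=1$ and $Y=\kappa$. The left side of (14) is nondecreasing in each parameter, so the stated maxima satisfy (14) on every link. Finally, if $\kappa\le1$ then $r\le1$, and $G_1(\kappa)\le p(r-\kappa)=p(1-\kappa)/(1+p)<1$. ■

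**Remark 3** The constants (15) are those in eqns. (35), (39) and (40) of YXH, and they are exact for the BPR class. Indeed, take $t^0=0$ and $\alpha,v>0$. For either pair in the proof, choose $z>0$ with $(1+\gamma_2)z^{p+1}=(\kappa+\gamma_1/p)v^{p+1}$. Then (16) and (17) are equalities, so no smaller constant satisfies (5). Without tolls, $G_1(0)=p(1+p)^{-(1+1/p)}$ gives the classical price of anarchy (Roughgarden, 2003). With marginal-cost tolls, $G_1(1)=G_2(1)=0$ and there is no loss.

## 3. ALTERNATIVE CHOICES OF THE BOUNDING PARAMETERS

In their Section 4, YXH give a second pair of bounds based on a single parameter $\gamma$, obtained by comparing $g_a(z)$ with $c_a(v_a)+c_a(z)$. These bounds are the case $\gamma_1=\gamma_2=\gamma$ of Theorem 1.

YXH leave this parameter unevaluated for BPR functions. Under (13), Theorem 2 shows that one may take the largest, over the links, of the nonnegative roots of

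$$(1+\gamma)\Big(\kappa_a+\frac{\gamma}{p}\Big)^p=\Big(\frac{1+\kappa_ap}{1+p}\Big)^{p+1}.$$

Each link has exactly one such root, since the left side increases without bound from $\kappa_a^p$, which is at most the right side. For $p=1$ the root is $\sqrt{(1+\kappa_a^2)/2}-(1+\kappa_a)/2$.

Choosing $\gamma_1$ and $\gamma_2$ jointly in (14) can also give a smaller bound than (15).

**Example 1** Two parallel links with $t_1(z)=4z$ and $t_2(z)=z$ carry a fixed demand of $2$. Under the tolls $u=(0,3)$, the UE is $v=(1,1)$, with $\kappa=(0,3)$ and $T^{ue}=5$. The SO is $(2/5,\,8/5)$, with $T^{so}=16/5$, so $T^{ue}/T^{so}=25/16$.

The constants (15) are $\gamma_1=1/4$ and $\gamma_2=1/3$, for which (8) gives $16/9$. Condition (14) requires only

$$(1+\gamma_2)\gamma_1\ge\tfrac14,\qquad(1+\gamma_2)(3+\gamma_1)\ge4.$$

These inequalities hold for $\gamma_1=1/5$ and $\gamma_2=1/4$, and (8) then gives the exact ratio $25/16$.

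## 4. APPLICATION TO OBSERVED PRICING SCHEMES

YXH apply their bounds to the trial-and-error pricing procedure of Yang et al. (2004), in which link flows are observed but demand functions are unknown. Using (9) there requires estimates of $\omega_1$ and $\omega_2$. Their estimates in terms of demand elasticities are separate from the main theorem and are not reproved here.

The absolute welfare loss can be bounded without such estimates. Under (13), the pair $(G_1(\kappa_a),0)$ satisfies (14) on link $a$ for every $\kappa_a\ge0$, including $\kappa_a>1$. Inserting (17), link by link, into the first inequality of (11) gives

$$S^{so}-S^{ue}\le\sum_{a\in A}G_1(\kappa_a)\,\alpha_av_a^{p+1}. \tag{18}$$

This holds in both demand models. Its right side depends only on the cost functions, the tolls and the observed flows. In Example 1 it equals $2$, against an actual loss of $9/5$.

## 5. CONCLUSIONS

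The fixed-demand and elastic-demand bounds of YXH are two rearrangements of inequality (7). Table 1 shows what replaces each part of the original derivation.

**Table 1.** Comparison of the two proofs

| Step | YXH (their numbering) | This paper |
|---|---|---|
| Use of equilibrium | Two quoted variational inequalities and Lemma 1 | The chain (10), from the definition |
| Summation over links | Separate for each demand model (Theorems 1–4) | Once, in (11) |
| Range of the parameters | First-order analysis (12)–(15) and Remark 2 | One tangent inequality, (12) |
| BPR constants | Two maximizations, (31)–(39) | One mean inequality, (16) |

The general fixed-demand bound already had a proof consisting of one summation, and I have not improved on that step. The gain is that the same summation proves the elastic-demand bound, and that the single condition (14) gives the BPR constants for undercharging, overcharging and any mixture of the two.

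## REFERENCES

Arrow, K.J. (1951) An extension of the basic theorems of classical welfare economics. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 507–532.

Beckmann, M., McGuire, C.B. and Winsten, C.B. (1956) *Studies in the Economics of Transportation*. Yale University Press.

Bonifaci, V., Salek, M. and Schäfer, G. (2011) Efficiency of restricted tolls in non-atomic network routing games. *Proceedings of the 4th Symposium on Algorithmic Game Theory*, 302–313.

Chau, C.K. and Sim, K.M. (2003) The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands. *Operations Research Letters* 31, 327–334.

Chen, P.-A. and Kempe, D. (2008) Altruism, selfishness, and spite in traffic routing. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 140–149.

Correa, J.R., Schulz, A.S. and Stier-Moses, N.E. (2008) A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64, 457–469. Preliminary version in IPCO 2005.

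Meir, R. and Parkes, D. (2018) Playing the wrong game: bounding externalities in diverse populations of agents. arXiv:1411.1751.

Milgrom, P. and Watt, M. (2025) A Walrasian mechanism with markups for nonconvex markets. *Review of Economic Studies*, accepted manuscript.

Pigou, A.C. (1920) *The Economics of Welfare*. Macmillan.

Roughgarden, T. (2003) The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67, 341–364.

Roughgarden, T. (2015) Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62, Article 32.

Roughgarden, T. and Tardos, É. (2002) How bad is selfish routing? *Journal of the ACM* 49, 236–259.

Wardrop, J.G. (1952) Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers, Part II* 1, 325–378.

Yang, H., Meng, Q. and Lee, D.-H. (2004) Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions. *Transportation Research Part B* 38, 477–493.

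Yang, H., Xu, W. and Heydecker, B. (2010) Bounding the efficiency of road pricing. *Transportation Research Part E* 46, 90–108.
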